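# An exact solvability criterion for strongly monotone quasi-equilibria with pointwise constraints

Claude

*Autonomous unpublished manuscript*

Quasi-equilibrium problems in $L^2$ are studied in which one finite-dimensional set-valued map constrains the unknown function at every point. The map is only required to have closed convex values and a nonempty compact set of fixed points, on which it is lower semicontinuous. The maps for which every problem with a strongly monotone Lipschitz operator has a solution are characterized: the graph of the normal cones must contain a set with a monotone continuation property. When it does, a projection type method converges linearly. When it does not, some problem has a gap function bounded away from zero, and no deterministic method solves all the finite-dimensional versions to a suitable fixed accuracy with a number of operator evaluations independent of the dimension. For nondegenerate constraints with solid values the criterion amounts to reducibility to a variational inequality. An example with ∇-monotone constraints shows that it is strictly weaker in general.

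## 1. Introduction

Equilibrium models over time or over scenarios typically impose the same finite-dimensional constraints at each instant, while the costs couple all the instants (see, for instance, [1, 9]). If the constraints are fixed and convex, strong monotonicity and Lipschitz continuity give both a solution and a linearly convergent algorithm. This paper determines the moving constraints for which the same is true.

Let $C:\mathbb R^n\rightrightarrows\mathbb R^n$ be given, let $H=L^2([0,1];\mathbb R^n)$ and set

$$\mathcal C(x)=\{y\in H:\ y(\omega)\in C(x(\omega))\ \text{ for a.e. }\omega\}.$$

We consider the *quasi-equilibrium problem*

$$\text{find } x^*\in\mathcal C(x^*)\quad\text{s.t.}\quad f(x^*,y)\ge0\quad\forall y\in\mathcal C(x^*).\tag{QEP}$$

The bifunction $f:H\times H\to\mathbb R$ is called *admissible* if $f(x,x)=0$, each $f(x,\cdot)$ is convex and differentiable, and $F(x)=\nabla_yf(x,x)$ is strongly monotone and Lipschitz on $H$. The operator $F$ need not act pointwise. Quasi-variational inequalities (shortly QVIs) correspond to

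$$f(x,y)=\langle F(x),y-x\rangle.\tag{1}$$

Replacing $[0,1]$ by $N$ points gives a problem in $\mathbb R^{nN}$.

The standard existence theorems in infinite dimension rely on weak continuity of the constraints [24, 17], on an order structure [29], or on a variation of the constraints that is small compared with the conditioning of $F$ [26, 31]. The first requirement typically fails for pointwise constraints, and the other two restrict the operator. Alternatively, one looks for a variational inequality whose solutions solve the QVI [14, 11, 20, 2]. All these conditions are only sufficient. In finite dimension, classes of constraints that allow global convergence have been listed for KKT methods [12] and for gap function methods [5]. On the negative side, QVIs are PPAD-hard [18], even for monotone operators with suitably designed linear constraints [4]. Such results do not decide whether a given map $C$ is well behaved.

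Our starting point is the work of Bigi and Passacantando [5]. They show that stationary points of a gap function are solutions under an *active ∇-monotonicity* condition on the constraints, a tangency condition and strict ∇-monotonicity of $f$. Their algorithm further requires the set $X$ of the fixed points of $C$ to be convex and to contain $C(x)$ for $x\in X$, and they ask for methods that dispense with this inclusion. These two further requirements make every solution of the variational inequality over $X$ a quasi-equilibrium. It is therefore natural to ask how far they can be relaxed, and whether solvability is always due to a hidden variational inequality.

We answer both questions for maps with closed convex values that are lower semicontinuous on a nonempty compact $X$. A subset of $\mathbb R^{2n}$, called the *core*, is attached to $C$. The main theorem states that (QEP) is solvable for every admissible $f$ if and only if the core is nonempty. If the core is empty, even approximate solutions may fail to exist. For nondegenerate constraints with solid values, a nonempty core means that a variational inequality is hidden in the problem. In general it does not: a variant of the constraint classes of [5] gives a map on a solid torus whose core is nonempty and contains no maximal monotone graph.

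Sufficiency of the criterion is a short argument, which combines Minty's parametrization [22] with the iteration of Nadler's fixed point theorem [25]. Necessity is the main contribution. Its closest antecedents are Kakutani's shift [15] and the Lipschitz maps without approximate fixed points of [3, 21]. Those constructions only have to avoid the diagonal. Here the graph of a strict contraction has to avoid a relation that may be multivalued and nonconvex, and the threshold has to be exact.

Section 2 introduces the core, states the main theorem and examines some classes of constraints. Section 3 gives the algorithm, while Section 4 proves necessity. Section 5 derives a dichotomy for finite-dimensional problems, and Section 6 collects some open questions.

## 2. The core of a constraining map

From now on the values of $C$ are closed and convex, the set $X=\{x\in\mathbb R^n:x\in C(x)\}$ is nonempty and compact, and the restriction of $C$ to $X$ is lower semicontinuous. Euclidean norms are denoted by $|\cdot|$, and the norms of $L^2$ and $\ell_2$ by $\|\cdot\|$.

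The feasible region of (QEP) is the set $\mathcal X$ of the functions in $H$ with values in $X$. As in [5], we use the gap function

$$\varphi(x)=\sup\{-f(x,y)-\|y-x\|^2/2:\ y\in\mathcal C(x)\},$$

which is nonnegative on $\mathcal X$ and vanishes at the solutions. Consider the graph of the normal cones

$$G=\{(x,u):\ x\in X,\ \langle u,y-x\rangle\le0\ \ \forall y\in C(x)\}$$

and the function

$$\varphi_0(x,u)=\max\{\langle u,y-x\rangle-|y-x|^2/2:\ y\in C(x)\}.$$

On $X\times\mathbb R^n$ this function is nonnegative and lower semicontinuous, and its zero set is $G$. In particular, $G$ is closed. The maximum is attained at the projection $y$ of $x+u$ onto $C(x)$, which depends measurably on $(x,u)$ and satisfies $|y-x|\le|u|$. Hence any $x\in\mathcal X$ satisfies

$$\varphi(x)=\int_0^1\varphi_0\big(x(\omega),-F(x)(\omega)\big)\,d\omega\qquad\text{if } f\text{ is given by (1)}.\tag{2}$$

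DEFINITION 1. A closed set $G'\subseteq\mathbb R^n\times\mathbb R^n$ has the *continuation property* if for any $(x,u)\in G'$ and any $z'\in\mathbb R^n$ there exists $(x',u')\in G'$ such that

$$x'+u'=z',\qquad\langle x'-x,u'-u\rangle\ge0.\tag{3}$$

The *core* $G^*$ of $C$ is the largest closed subset of $G$, possibly empty, with this property.

Condition (3) implies

$$|x'-x|^2+|u'-u|^2\le|z'-(x+u)|^2.\tag{4}$$

Thus the closure of any union of sets with the continuation property has the property too, and the core is well defined. Maximal monotone graphs have the property by Minty's theorem [22]. However, (3) compares $(x',u')$ only with its predecessor, so that different chains of continuations may reach the same $z'$ at different points.

THEOREM 1. *The following statements are equivalent:*

a) *(QEP) has a solution for every admissible $f$;*

b) *$\inf_{\mathcal X}\varphi=0$ for every admissible $f$;*

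c) *the core of $C$ is nonempty.*

Clearly, a) implies b). Theorem 3 shows that c) implies a), and Theorem 4 that b) implies c).

### 2.1. A differential characterization

We use Minty's coordinates $z=x+u$, $w=x-u$, and denote the image of $G$ by $W$. In these coordinates the inequality in (3) reads $|w'-w|\le|z'-z|$. Therefore, the core is the largest closed part of the relation $z\mapsto w$ that is nonexpansive in the Hausdorff distance. The name is borrowed from the theory of Lipschitz selections [13].

Recall that $a$ is a regular normal to a set at $\zeta$ if $\langle a,\zeta'-\zeta\rangle\le o(|\zeta'-\zeta|)$ for $\zeta'$ in the set. The next result is a version of Mordukhovich's criterion [23]. The same inequality appears, together with hypomonotonicity, in characterizations of maximal monotonicity [8].

PROPOSITION 1. *A closed set $G'$ has the continuation property if and only if all its regular normals $(a,b)$ satisfy $\langle a,b\rangle\le0$.*

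PROOF. Let $W'$ be the image of $G'$. The condition means that all the regular normals $(a',b')$ to $W'$ satisfy $|a'|\le|b'|$.

Suppose the continuation property holds. Continuing $(z,w)$ to $z+ta'$ gives $t|a'|^2-t|a'||b'|\le o(t)$, hence $|a'|\le|b'|$.

Conversely, take $(\bar z,\bar w)\in W'$, $z'\in\mathbb R^n$ and $\delta>0$. Let $(z,w)$ minimize

$$|z-z'|+(|w-\bar w|^2+\delta^2)^{1/2}$$

over $W'$. If $z\ne z'$, the opposite of the gradient is a regular normal with $|a'|=1>|b'|$. Hence $z=z'$, and comparison with $(\bar z,\bar w)$ gives $|w-\bar w|\le|z'-\bar z|+\delta$. It remains to let $\delta\downarrow0$. □

The criterion is invariant under positive scalings of $u$, and so is $G$. Since $G^*$ is closed and largest, it follows that

$$(x,u)\in G^*\ \Longrightarrow\ (x,tu)\in G^*\quad\forall t\ge0.\tag{5}$$

### 2.2. Classes of constraints

Call $C$ *reducible* if some nonempty compact convex set $K\subseteq X$ satisfies

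$$C(x)\subseteq x+T(K,x)\qquad\forall x\in K,$$

where $T(K,x)$ is the tangent cone. Equivalently, $G$ contains the graph of the normal cone map of $K$, so that the variational inequality over $K$ provides quasi-equilibria. Reducible maps have a nonempty core. The converse holds for nondegenerate constraints with solid values.

THEOREM 2. *Suppose $\operatorname{int}C(x)\neq\emptyset$ for all $x\in X$ and $x\in\operatorname{int}C(x)$ for all $x\in\operatorname{int}X$. Then the core is nonempty if and only if $C$ is reducible. If moreover $\operatorname{int}X$ is connected and dense in $X$, this happens if and only if $X$ is convex and $C(x)\subseteq x+T(X,x)$ for all $x\in X$.*

PROOF. Suppose $G^*\ne\emptyset$. By (5), the projection of $G^*$ on the first factor is the compact set $Y=\{x:(x,0)\in G^*\}$.

Fix $\bar x\in Y$ and a nonzero $v\in\operatorname{int}C(\bar x)-\bar x$. Since $G$ is closed and its fibres are cones, there is $\delta>0$ such that

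$$\langle u,v\rangle\le-\delta|u|\qquad\text{for all }(x,u)\in G\text{ with }x\text{ near }\bar x.\tag{6}$$

Take $x\in Y$ near $\bar x$ and $d=tv'$, with $|v'-v|\le\delta$ and $t\ge0$ small. Continue $(x,0)$ to $x+d$ within $G^*$. Then (3), (4) and (6) give $|u'|^2\le\langle d,u'\rangle\le0$. Thus

$$x+tv'\in Y.\tag{7}$$

Suppose $\bar x\in\partial Y$. By (7), near $\bar x$ the set $Y$ is the epigraph of a Lipschitz function $h$, in orthonormal coordinates $x=(\xi,x_n)$ centred at $\bar x$ whose last axis points along $v$ (see [28]).

If $(x,u)\in G^*$ and $u\ne0$, then $x\notin\operatorname{int}X$, hence $x\in\partial Y$. For $x$ near $\bar x$, such a pair has $x_n=h(\xi)$, and by (6) the vector $u$ is a positive multiple of $(p,-1)$ with $p$ bounded. There is such a pair over every boundary point $x$ near $\bar x$: continue $(x,0)$ to points $z'\notin Y$ tending to $x$, normalize $u'$ through (5) and pass to the limit.

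Fix a small $r>0$, a point $|\xi_0|<r$ and $\epsilon>0$. Set $\chi(t)=t/(4r^2-t)$ and maximize

$$\Psi(x,u)=x_n+\langle p,\xi_0-\xi\rangle-\epsilon\chi(|\xi-\xi_0|^2),\qquad p=-(u_1,\dots,u_{n-1})/u_n,$$

over the above pairs with $|\xi-\xi_0|<2r$. The maximum is attained at a pair with $u_n=-1$, and $\nabla\Psi$ is a regular normal to $G^*$ there. We have

$$\nabla_x\Psi=\big(-p+2\epsilon\chi'\cdot(\xi_0-\xi),\,1\big),\qquad\nabla_u\Psi=\big(\xi_0-\xi,\,\langle p,\xi_0-\xi\rangle\big),$$

where $\chi'>0$ is evaluated at $|\xi-\xi_0|^2$. Their inner product is $2\epsilon\chi'|\xi-\xi_0|^2$, so Proposition 1 forces $\xi=\xi_0$. Thus the maximum is $h(\xi_0)$. Letting $\epsilon\downarrow0$ gives

$$h(\xi_0)\ge h(\xi)+\langle p,\xi_0-\xi\rangle$$

for all the pairs with $|\xi|<r$. Hence $h$ is convex near $0$, and $Y$ is locally convex.

By the Tietze–Nakajima theorem, a closed, connected and locally convex set is convex [30]. So any component $K$ of $Y$ is convex, and (7) gives $C(x)\subseteq x+T(K,x)$ on $K$.

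Finally, $K$ has interior points, and the last inclusion shows that $\partial K$ does not meet $\operatorname{int}X$. If $\operatorname{int}X$ is connected and dense in $X$, then $K=X$. □

EXAMPLE 1. Let $n=2$ and $C(x)=[0,1+\alpha x_2]\times[0,1]$ with $\alpha>0$. All the assumptions of Theorem 2 hold. At $x=(1+\alpha,1)$ the direction $(0,-1)$ belongs to $C(x)-x$ but not to $T(X,x)$. Hence, however small $\alpha$ is, some admissible problem has $\inf_{\mathcal X}\varphi>0$. By contrast, the QVIs with finitely many points are solvable for all continuous operators [7].

According to [5], constraints $g_i(x,y)\le0$ describing $C(x)$ satisfy the active ∇-monotonicity condition at $x$ if

$$\langle\nabla_xg_i(x,y)+\nabla_yg_i(x,y),y-x\rangle\ge0$$

whenever $y\in C(x)$ and $g_i(x,y)=0$. Linearizations of convex functions and half-spaces with monotone normals are among the classes in [5, Proposition 1]. We combine them, asking for convexity only along the admissible planes. This is horizontal convexity in the Heisenberg group [10].

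PROPOSITION 2. *Let $n=3$, $c(x)=(x_1^2+x_2^2-1)^2+x_3^2-1/9$, $\ell(x)=(x_2,-x_1,1)$ and*

$$C(x)=\{y:\ c(x)+\langle\nabla c(x),y-x\rangle\le0,\ \ \langle\ell(x),y-x\rangle=0\}.$$

*The standing assumptions hold, the constraints satisfy the active ∇-monotonicity condition on $X$, and $G^*=G$. However, $G$ contains no maximal monotone graph. In particular, $C$ is not reducible.*

PROOF. The set $X=\{c\le0\}$ is a solid torus that misses the third axis. The first two components of $\nabla c(x)$ and $\ell(x)$ form orthogonal vectors, so $\nabla c(x)$ and $\ell(x)$ are linearly independent on $\partial X$. Thus, for every $x\in X$, the inequality holds strictly somewhere on the plane, and $C$ is lower semicontinuous on $X$. Moreover,

$$G=\{(x,\lambda\nabla c(x)+\eta\ell(x)):\ x\in X,\ \lambda\ge0,\ \lambda c(x)=0,\ \eta\in\mathbb R\}.$$

Take $x\in X$ and $d\perp\ell(x)$, that is $d_3=x_1d_2-x_2d_1$. Setting $p=x_1^2+x_2^2-1\ge-1/3$, we get

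$$\langle\nabla^2c(x)d,d\rangle=8(x_1d_1+x_2d_2)^2+2d_3^2+4p(d_1^2+d_2^2)\ge(2+6p)(d_1^2+d_2^2)\ge0.\tag{8}$$

With $d=y-x$, the expression in the active ∇-monotonicity condition equals $-c(x)+\langle\nabla^2c(x)d,d\rangle\ge0$ for the inequality. It vanishes for the equality, since $\nabla\ell$ is skew-symmetric.

Let $(a,b)$ be a regular normal to $G$ at $(x,\lambda\nabla c(x)+\eta\ell(x))$. Varying $\eta$ gives $b\perp\ell(x)$. If $x\in\partial X$, varying $\lambda$ gives $\langle b,\nabla c(x)\rangle\le0$, with equality if $\lambda>0$. Hence some curve in $X$ leaves $x$ with velocity $b$, and it can be taken in $\partial X$ if $\lambda>0$. Moving along it with $\lambda$ and $\eta$ fixed gives

$$\langle a,b\rangle+\lambda\langle\nabla^2c(x)b,b\rangle\le0.$$

By (8) and Proposition 1, $G^*=G$.

Suppose $G$ contains the graph of a maximal monotone operator $A$. The closure $K$ of its domain is convex, and $(I+tA)^{-1}$ converges pointwise to the projection onto $K$ as $t\downarrow0$ [6, Theorem 2.2]. Hence $G$ contains the graph of the normal cone map of $K$.

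Each fibre of $G$ is a line or a half-plane, so $\dim K\ge2$. If $\dim K=2$, then $\ell(x)$ is orthogonal to $K$ at every $x\in K$. This makes $x_1$ and $x_2$ constant on $K$, which is impossible. If $\dim K=3$, then $\partial K$ meets $\operatorname{int}X$, because $X$ is not convex and its interior is connected and dense. Near such a point all the normals to $K$ are multiples of $\ell(x)$. So $\partial K$ is locally the graph of a differentiable function of $(x_1,x_2)$ with gradient $(-x_2,x_1)$, and no such function exists. □

## 3. Solution algorithm

Suppose $G^*\ne\emptyset$, and let $\mu$ and $L$ be the moduli of strong monotonicity and Lipschitz continuity of $F$. The following method replaces the projection of the classical projection method by a continuation.

**Algorithm**

(0) Choose constant functions $(x^0,u^0)$ with value in $G^*$ and $u^0=0$. Set $\tau=\mu/L^2$ and $k=0$.

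(1) Compute $z^{k+1}=x^k-\tau F(x^k)$.

(2) For a.e. $\omega$ choose $(x^{k+1}(\omega),u^{k+1}(\omega))\in G^*$ that continues $(x^k(\omega),u^k(\omega))$ to $z^{k+1}(\omega)$ according to (3).

(3) Set $k=k+1$ and go to Step 1.

The possible choices at Step 2 form a locally bounded set-valued map with closed graph and nonempty values, so a Borel selection exists. By (4) the new iterates belong to $H$. Notice that Step 2 is an $n$-dimensional problem, though not necessarily a convex one.

THEOREM 3. *If the core is nonempty and $f$ is admissible, then $\{x^k\}$ converges to a solution $x^*$ of (QEP). Setting $\kappa=(1-\mu^2/L^2)^{1/2}$, the following estimates hold:*

$$\|x^k-x^*\|\le\frac{\tau\kappa^k}{1-\kappa}\|F(x^0)\|,\qquad\varphi(x^k)\le\frac{\kappa^{2k}}2\|F(x^0)\|^2.$$

PROOF. Set $z^0=x^0$ and $\delta_k=\|z^{k+1}-z^k\|=\|u^k+\tau F(x^k)\|$. By (4), $\|x^{k+1}-x^k\|\le\delta_k$. Since $I-\tau F$ is $\kappa$-Lipschitz, $\delta_{k+1}\le\kappa\delta_k$. This gives the convergence and the first estimate.

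Moreover, $u^k\to-\tau F(x^*)$, so $(x^*,-F(x^*))$ takes values in $G$. The convexity of $f(x^*,\cdot)$ shows that $x^*$ solves (QEP). Finally, any $y\in\mathcal C(x^k)$ satisfies

$$-f(x^k,y)\le-\langle F(x^k)+u^k/\tau,\,y-x^k\rangle,$$

hence $\varphi(x^k)\le\delta_k^2/(2\tau^2)$. □

## 4. Problems without approximate quasi-equilibria

This section completes the proof of Theorem 1.

THEOREM 4. *If the core is empty, there exists a strongly monotone Lipschitz operator $F:H\to H$, with $\sup_x\|F(x)-x\|_{L^\infty}<\infty$, such that the bifunction (1) has $\inf_{\mathcal X}\varphi>0$.*

We suppose that the infimum is zero for all such operators, and construct a nonempty subset of $G$ with the continuation property.

First, the assumption implies that every strict contraction $U:H\to H$ whose range is bounded in $L^\infty$ satisfies

$$\inf_{w\in H}\big\|\operatorname{dist}\big((U(w),w),W\big)\big\|=0,\tag{9}$$

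where the distance is taken pointwise. Indeed, for each $x\in H$ the equation $w+U(w)=2x$ has a unique solution $w$, which depends on $x$ in a bi-Lipschitz way. Set $F(x)=x-U(w)$. Then

$$4\langle F(x)-F(x'),x-x'\rangle=\|w-w'\|^2-\|U(w)-U(w')\|^2,$$

so $F$ is an operator of the required kind. For $x\in\mathcal X$, the pair $(x,-F(x))$ takes values in a fixed compact set. On that set, $\varphi_0$ is bounded away from zero outside any neighbourhood of $G$. By (2), along a minimizing sequence for $\varphi$ the distance of the pair from $G$ tends to zero in measure, hence in $L^2$. This is (9).

The plan is to design $U$ so that an approximate solution behaves like a player who has to stay in $W$ while the problem changes, and who cannot foresee the changes. Section 4.1 produces random variables that $w$ cannot anticipate, and Section 4.2 uses them to build $U$. Section 4.3 extracts the core from the positions that the player visits.

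We regard $[0,1]$ as a probability space. The letter $c$ denotes absolute constants, which may change from line to line.

### 4.1. Approximations and independent variables

LEMMA 1. *Let $J\ge1$, $r_0>0$ and $r_k=4^{-k}r_0$. One can associate with each $w\in H$ functions $\hat w_1,\dots,\hat w_J\in H$, real random variables $\Gamma_1,\dots,\Gamma_J$ and σ-algebras $\mathcal G_1\subseteq\dots\subseteq\mathcal G_J$ with the following properties, where primes refer to another point $w'\in H$.*

a) *$\|w-\hat w_k\|\le3r_k$. The variables $\hat w_k,\Gamma_1,\dots,\Gamma_{k-1}$ are $\mathcal G_k$-measurable, while $(\Gamma_k,\dots,\Gamma_J)$ is a standard Gaussian vector independent of $\mathcal G_k$.*

b) *If $\|w-w'\|\le r_J$, then $\hat w_k'$ is $\mathcal G_k$-measurable and $\|\hat w_k-\hat w'_k\|\le5\|w-w'\|$.*

c) *The pairs $(\Gamma_k,\Gamma_k')$ are independent Gaussian vectors, and*

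$$\sum_{k=1}^Jr_k^2\|\Gamma_k-\Gamma_k'\|^2\le c\|w-w'\|^2.$$

It is essential that the last constant does not depend on $J$.

PROOF. Up to a measure isomorphism, the probability space is generated by independent standard Gaussian variables $\xi_{k,m}$ with $1\le k\le J$ and $m\ge1$. Let $\mathcal F_m$ be generated by those whose second index is at most $m$. Let $E_m$ be the corresponding conditional expectation, and set

$$\Delta_m=E_m-E_{m-1},\qquad b_m=\|\Delta_mw\|\ \ (m\ge1),\qquad a_m=\|w-E_mw\|\ \ (m\ge0).$$

Then $a_m^2=\sum_{j>m}b_j^2$ decreases to $0$. Both $a_m$ and $b\in\ell_2$ are 1-Lipschitz functions of $w$. Put $b_0=a_{-1}=+\infty$ and $\lambda(t)=\min\{1,\max\{t,0\}\}$. Define

$$\hat w_k=E_0w+\sum_{m\ge1}\lambda\Big(\frac{a_{m-1}}{r_k}-2\Big)\Delta_mw,$$

$$\beta_{k,m}=\min\{b_m,r_k\}\,\lambda\Big(6-\frac{6a_m}{r_k}\Big)\,\lambda\Big(\frac{6a_{m-1}}{r_k}-3\Big)\qquad(m\ge0).$$

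Both cutoffs in $\beta_{k,m}$ equal $1$ when $a_m\le5r_k/6$ and $a_{m-1}\ge2r_k/3$. The sum of $b_m^2$ over these indices is at least $(5r_k/6)^2-(2r_k/3)^2=r_k^2/4$. Hence the finitely supported sequence $\beta_k$ has $\|\beta_k\|\ge r_k/2$. Set

$$\Gamma_k=\sum_{m\ge0}\frac{\beta_{k,m}}{\|\beta_k\|}\,\xi_{k,m+1},\qquad m_k=\min\{m\ge0:a_m\le r_k\},$$

and let $\mathcal G_k$ be generated by $\mathcal F_{m_k}$ and $\Gamma_1,\dots,\Gamma_{k-1}$.

a) The difference $w-\hat w_k$ only involves indices with $a_{m-1}<3r_k$, so its norm is at most $3r_k$. The function $\hat w_k$ only involves indices with $a_{m-1}>2r_k$, so it is $\mathcal F_{m_k}$-measurable. For $l\ge k$, the variable $\Gamma_l$ only involves the $\xi_{l,m}$ with $m>m_k$. The independence follows.

b) If $a'_{m-1}>2r_k$, then $a_{m-1}>r_k$. Thus $\hat w'_k$ is $\mathcal F_{m_k}$-measurable too. The coefficients in $\hat w_k$ and $\hat w_k'$ differ by at most $\|w-w'\|/r_k$, and they agree when $a_{m-1}\ge4r_k$. Changing the coefficients therefore costs at most $4\|w-w'\|$. Replacing $w$ by $w'$ afterwards costs at most $\|w-w'\|$.

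c) Different values of $k$ use different Gaussian variables, which gives the independence. Since $\|\beta_k\|,\|\beta_k'\|\ge r_k/2$, we have $r_k\|\Gamma_k-\Gamma_k'\|\le2\|\beta_k-\beta_k'\|$.

Regard $\beta_k$ as a function of $b$, and move $b$ along a segment with velocity $d=b'-b$. Every $\beta_{k,m}$ is Lipschitz along the segment. So it is enough to prove that $\sum_k\|\dot\beta_k\|^2\le c\|d\|^2$ at almost every point. At such a point, set

$$I_l=\{j\ge1:\ r_{l+1}<a_{j-1}\le r_l\},\qquad D_l^2=\sum_{j\in I_l}d_j^2\qquad(l\ge0).$$

The sets $I_l$ are disjoint, and $\sum_{j\in I_l}b_j^2\le r_l^2$. If $r_k/2\le a_m\le r_k$, the Cauchy–Schwarz inequality gives

$$|\dot a_m|\le\frac1{a_m}\sum_{j>m}b_j|d_j|\le2\sum_{l\ge k}4^{k-l}D_l=:Q_k.$$

Thus the two cutoffs contribute at most $12Q_k\min\{b_m,r_k\}/r_k$ to $|\dot\beta_{k,m}|$, and only if $a_m\le r_k$. Notice that

$$\sum_{m:\,a_m\le r_k}\min\{b_m,r_k\}^2\le2r_k^2.$$

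The remaining factor contributes at most $|d_m|$, and only if $b_m\le r_k$, $a_m<r_k$ and $a_{m-1}>r_k/2$. These conditions imply $m\in I_{k-1}\cup I_k$. Consequently,

$$\|\dot\beta_k\|\le D_{k-1}+D_k+12\sqrt2\,Q_k.$$

Since $\sum_lD_l^2\le\|d\|^2$, Young's convolution inequality completes the proof. □

### 4.2. A contraction indexed by a binary tree

Consider the words $v\in\{-1,1\}^k$ of length $|v|=k\le J$, and let $v^-$ be $v$ without its last letter. Suppose each word is given a map $p_v:\mathbb R^n\to\mathbb R^n$ and a vector $e_v\in\mathbb R^n$ such that

- $p_\emptyset=0$ and each $p_v$ is $\rho$-Lipschitz,
- $\psi_v:=p_v-p_{v^-}$ is $\sigma$-Lipschitz and $|\psi_v|\le\sigma$,
- $|e_v|\le s$.

LEMMA 2. *Suppose (9) holds. For each $\rho\in(0,1)$ there exist $M,\eta>0$, depending only on $\rho$, with the following property. Given data as above with $s,\sigma>0$ and $\sigma^2\max\{J,1/s\}\le\eta$, some probability space carries independent fair signs $\varepsilon_1,\dots,\varepsilon_J$ and random points $(z_k,w_k)$, $0\le k<J$, such that*

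a) *$z_0=0$ and, setting $v(k)=(\varepsilon_1,\dots,\varepsilon_k)$,*

$$z_k-z_{k-1}=p_{v(k)}(w_k)-p_{v(k)}(w_{k-1})+e_{v(k)};$$

b) *$\mathbb E|w_k-w_{k-1}|^2\le M^2s^2$ and $\mathbb E\operatorname{dist}((z_k,w_k),W)^2\le M^2s^2$;*

c) *$(\varepsilon_l)_{l>k}$ is independent of $(z_j,w_j)_{j\le k}$.*

PROOF. Apply Lemma 1 with $r_0=Rs$, where $R\ge1$ is chosen below. Set $q=1/16$, so that $r_k=Rs\,q^{k/2}$. Let $\alpha>1$ satisfy $\mathbb P(|\Gamma_1|\ge\alpha)=q$.

For $i\ge0$, let $\theta_i$ be the continuous function that equals $0$ on $(-\infty,\alpha-2^{-i}]$, equals $1$ on $[\alpha,\infty)$, and is affine in between. Since $\mathbb P(\theta_i(|\Gamma_1|)>0)\le q(1+16\cdot2^{-i})$, every finite set $S$ of indices satisfies

$$\prod_{i\in S}\mathbb P(\theta_i(|\Gamma_1|)>0)\le c\,q^{|S|}.\tag{10}$$

For a word $v$ of length $k$ set

$$\chi_v=\prod_{j=1}^k\theta_{k-j}(v_j\Gamma_j),\qquad\chi_k=\sum_{|v|=k}\chi_v=\prod_{j=1}^k\theta_{k-j}(|\Gamma_j|).$$

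Let $\varepsilon_j$ be the sign of $\Gamma_j$. Among the words of length $k$, only $v(k)$ can have $\chi_v\neq0$. Moreover, $1\ge\chi_1\ge\dots\ge\chi_J\ge\chi_{J+1}:=0$. Define, pointwise in $\omega$,

$$U(w)=\sum_{k=1}^J\sum_{|v|=k}\chi_v\big[\psi_v(w)-\psi_v(\hat w_k)+e_v\big].$$

The range of $U$ is bounded in $L^\infty$.

*Step 1: $U$ is a strict contraction.* By subdividing segments, it suffices to consider $\delta:=\|w-w'\|\le r_J$. Write $U(w)-U(w')=T_1-T_2+T_3$, where

$$T_1=\sum_v\chi_v[\psi_v(w)-\psi_v(w')],\qquad T_2=\sum_v\chi_v[\psi_v(\hat w_{|v|})-\psi_v(\hat w'_{|v|})],$$

$$T_3=\sum_v(\chi_v-\chi_v')[\psi_v(w')-\psi_v(\hat w'_{|v|})+e_v].$$

Summation by parts gives $\sum_v\chi_v\psi_v=\sum_k(\chi_k-\chi_{k+1})p_{v(k)}$. This map is $\rho$-Lipschitz for each $\omega$, hence

$$\|T_1\|\le\rho\delta.\tag{11}$$

Next, set $Z_k=|\hat w_k-\hat w_k'|$, so that $|T_2|\le\sigma\sum_k\chi_kZ_k$. By Lemma 1, $\|Z_j\|\le5\delta$ and $Z_j$ is independent of $(\Gamma_l)_{l\ge j}$. Therefore, for $j\le k$, (10) gives

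$$\mathbb E[\chi_jZ_j\chi_kZ_k]\le\|\chi_kZ_j\|\,\|Z_k\|\le c\,q^{(k-j)/2}\delta^2.$$

Summing over $j$ and $k$ yields

$$\|T_2\|\le c\,\sigma\sqrt J\,\delta.\tag{12}$$

Finally, $|T_3|\le\sum_kY_k$, where

$$Y_k=V_k\big(s+\sigma\min\{|w'-\hat w'_k|,2\}\big),\qquad V_k=\sum_{|v|=k}|\chi_v-\chi'_v|.$$

By (10), $V_k$ vanishes outside an event $B_k$ with $\mathbb P(B_k)\le cq^k$. Replacing the factors of $\chi_v$ one at a time gives

$$V_k\le2\sum_{j=1}^k2^{k-j}|\Gamma_j-\Gamma'_j|\prod_{l<j}\theta_{k-l}(|\Gamma_l|)\prod_{j<l\le k}\theta_{k-l}(|\Gamma'_l|).$$

In each summand the factors are independent, and $\Gamma_j-\Gamma'_j$ is a centred Gaussian variable. Thus

$$\|V_k\|_{L^8}\le c\,q^{k/8}\sum_{j\le k}2^{k-j}\|\Gamma_j-\Gamma'_j\|.$$

Since $\mathbb E\min\{|w'-\hat w_k'|,2\}^4\le36r_k^2$, the second factor of $Y_k$ has norm at most $c\,q^{k/4}(s+\sigma\sqrt{Rs})$ in $L^4(B_k)$. Hölder's inequality gives $\|Y_k\|_{L^{8/3}}\le c\,q^{-k/8}y_k$, where

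$$y_k=\frac{s+\sigma\sqrt{Rs}}{Rs}\sum_{j\le k}2^{j-k}r_j\|\Gamma_j-\Gamma'_j\|.$$

For $j\le k$, another application of Hölder's inequality gives

$$\mathbb E[Y_jY_k]\le\|Y_j\|_{L^{8/3}}\|Y_k\|_{L^{8/3}}\,\mathbb P(B_k)^{1/4}\le c\,q^{(k-j)/8}y_jy_k.$$

Hence $\|T_3\|^2\le c\sum_ky_k^2$. By Young's inequality and Lemma 1 c),

$$\|T_3\|\le c\big(1/R+\sigma/\sqrt{Rs}\big)\delta.\tag{13}$$

By (11)–(13), the Lipschitz constant of $U$ is at most $\rho+c(1/R+\sqrt\eta)$. Choose $R$ and $\eta$, depending only on $\rho$, so that this is less than $1$.

*Step 2: the random points.* By (9), some $w\in H$ satisfies $\|\operatorname{dist}((U(w),w),W)\|\le r_J$. Fix it, and set

$$w_k=\hat w_{k+1},\qquad z_k=\sum_{j=1}^k\big[\psi_{v(j)}(w_k)-\psi_{v(j)}(w_{j-1})+e_{v(j)}\big].$$

These variables are $\mathcal G_{k+1}$-measurable, and they satisfy a).

Let $A_k$ be the event that $|\Gamma_j|\ge\alpha$ for all $j\le k$. The required probability is $\mathbb Q=\mathbb P(\,\cdot\mid A_J)$. By Lemma 1 a), under $\mathbb Q$ the signs are independent and fair, and c) holds. Moreover, any $\mathcal G_{k+1}$-measurable $Y\ge0$ satisfies

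$$\mathbb E_{\mathbb Q}Y=q^{-k}\,\mathbb E[Y1_{A_k}].$$

In particular,

$$\mathbb E_{\mathbb Q}|w_k-w_{k-1}|^2\le q^{-k}(3r_k+3r_{k+1})^2\le16R^2s^2.$$

Consider the event $S_k=A_k\cap\{|\Gamma_{k+1}|\le\alpha-1\}$. On it, $\chi_j=1$ for $j\le k$ and $\chi_j=0$ for $j>k$, so that

$$U(w)=z_k+p_{v(k)}(w)-p_{v(k)}(w_k).$$

Thus $d_k=\operatorname{dist}((z_k,w_k),W)$ satisfies

$$\|d_k1_{S_k}\|\le r_J+2\|w-w_k\|\le2r_k.$$

Set $q_0=\mathbb P(|\Gamma_1|\le\alpha-1)>0$. Since $\Gamma_{k+1}$ is independent of $\mathcal G_{k+1}$,

$$\mathbb E_{\mathbb Q}d_k^2=q_0^{-1}q^{-k}\,\mathbb E[d_k^21_{S_k}]\le4R^2s^2/q_0.$$

This proves b). □

### 4.3. Construction of the core

Fix $\rho\in(0,1)$. Choose a dense sequence $(t_i,\bar w_i,\bar e_i)_{i\ge1}$ in $(0,\infty)\times\mathbb R^n\times S^{n-1}$, with distinct $t_i$, and set

$$\bar p_i(w)=\rho\min\{|w-\bar w_i|,1\}\,\bar e_i.$$

LEMMA 3. *Suppose (9) holds. There exists a random continuous path $\zeta=(z,w):[0,\infty)\to W$ with the following property. For each $i$ there is an event of positive probability, independent of $\zeta(t_i)$, on which*

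$$z(t)-z(t_i)=\bar p_i(w(t))-\bar p_i(w(t_i))+(t-t_i)\bar e_i\qquad\forall t\ge t_i.\tag{14}$$

PROOF. For a large integer $\nu$ set

$$s=\nu^{-4},\qquad\sigma=2\nu^{-3},\qquad J=\nu^5+1,\qquad k_i=\lceil t_i/s\rceil.$$

Then $\sigma^2\max\{J,1/s\}\to0$ as $\nu\to\infty$. Let $i_\nu\le\nu$ be the largest integer such that the sets $\{k_i+1,\dots,k_i+i+\nu^3\}$, $i\le i_\nu$, are pairwise disjoint subsets of $\{1,\dots,J-1\}$. Since the $t_i$ are distinct, $i_\nu\to\infty$.

A word *activates* $i\le i_\nu$ if its letters in the positions $k_i+1,\dots,k_i+i$ all equal $1$. Start from $p_\emptyset=0$ and $e_\emptyset=0$. If $v$ activates $i$ and $|v|=k_i+i+l$ with $1\le l\le\nu^3$, set

$$p_v=(1-l\nu^{-3})\,p_{v'}+l\nu^{-3}\,\bar p_i,\qquad e_v=s\bar e_i,$$

where $v'$ is the prefix of $v$ of length $k_i+i$. Otherwise set $p_v=p_{v^-}$ and $e_v=e_{v^-}$. Every $p_v$ is a convex combination of $0$ and the maps $\bar p_i$, so the assumptions of Lemma 2 hold.

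Let $\zeta^\nu$ be the piecewise affine path with $\zeta^\nu(ks)=(z_k,w_k)$, extended as a constant after time $\nu$. Lemma 2 gives

$$\mathbb E|\zeta^\nu(t)-\zeta^\nu(t')|^2\le(2M+1)^2|t-t'|^2.$$

The initial values are bounded in $L^2$, because $z_0=0$, Lemma 2 b) holds, and $z+w$ is bounded on $W$. By Kolmogorov's tightness criterion [16], the laws of $\zeta^\nu$ are tight for locally uniform convergence.

Let $\mathcal I^\nu$ be the set of the indices activated by $v(J)$. The indices $i\le i_\nu$ belong to it independently, with probabilities $2^{-i}$. So the laws of $\mathcal I^\nu$ are tight in the discrete space of the finite subsets of $\mathbb N$.

By the theorems of Prokhorov and Skorokhod [16], we may suppose that $(\zeta^\nu,\mathcal I^\nu)\to(\zeta,\mathcal I)$ almost surely along a subsequence. In particular, $\mathcal I^\nu=\mathcal I$ eventually. By Lemma 2 b) and continuity, $\zeta$ takes values in $W$ almost surely.

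Fix $i$ and consider the event

$$\{l\in\mathcal I^\nu:\ t_l\ge t_i\}=\{i\}.$$

For large $\nu$ its probability is at least $2^{-i}\prod_{l\ge1}(1-2^{-l})>0$. It only depends on the signs after position $k_i$, so it is independent of $\zeta^\nu(t_i)$. On this event, Lemma 2 a) shows that

$$z_k-\bar p_i(w_k)-ks\bar e_i$$

is constant for $k\ge k_i+i+\nu^3$. Since $(k_i+i+\nu^3)s\to t_i$, the corresponding event for $\mathcal I$ has all the required properties. □

PROOF OF THEOREM 4. Suppose (9) holds. Let $W_\rho\subseteq W$ be the closure of the union of the supports of the laws of $\zeta(t)$, $t\ge0$. It is nonempty, and by continuity it contains the whole path almost surely. We claim that

$$\forall(\bar z,\bar w)\in W_\rho\ \ \forall z'\in\mathbb R^n\quad\exists w':\quad(z',w')\in W_\rho,\quad\rho|w'-\bar w|\le|z'-\bar z|.\tag{15}$$

By subdividing the segment $[\bar z,z']$, it is enough to consider $z'=\bar z+De$ with $|e|=1$ and $0<D<\rho$. Take $\delta>0$ with $D+2\rho\delta<\rho$.

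The event $|\zeta(t)-(\bar z,\bar w)|<\delta$ has positive probability for some $t$, hence for all $t$ in some interval. Choose $i$ such that $t_i$ lies in this interval, $|\bar w_i-\bar w|<\delta$ and $|\bar e_i-e|<\delta$. By the independence in Lemma 3, some path contained in $W_\rho$ satisfies both $|\zeta(t_i)-(\bar z,\bar w)|<\delta$ and (14). Along it, $z(t)=z(t_i)+\gamma(t)\bar e_i$, where

$$\gamma(t)=t-t_i+\rho\min\{|w(t)-\bar w_i|,1\}-\rho|w(t_i)-\bar w_i|.$$

The function $\gamma$ is continuous, vanishes at $t_i$ and tends to infinity. At a time $t>t_i$ with $\gamma(t)=D$ we have

$$\rho\min\{|w(t)-\bar w_i|,1\}\le D+2\rho\delta<\rho.$$

Therefore $|w(t)-\bar w|\le D/\rho+3\delta$, while $|z(t)-z'|\le2\delta$. Since $W_\rho$ is closed, letting $\delta\downarrow0$ proves (15).

By (15), each $W_\rho$ meets the compact set $\{(z,w)\in W:z=0\}$. Hence, along some sequence $\rho\uparrow1$, the sets $W_\rho$ converge in the Painlevé–Kuratowski sense to a nonempty closed set $W_1\subseteq W$. The points $w'$ in (15) stay bounded when $(\bar z,\bar w)$ converges, so $W_1$ satisfies (15) with $\rho=1$. The corresponding subset of $G$ has the continuation property, and the core is nonempty. □

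## 5. Finite-dimensional problems

Replace $[0,1]$ by $\{1,\dots,N\}$ with the uniform probability. Then (QEP) becomes a problem on $H_N=\mathbb R^{nN}$, equipped with the mean square norm. Solutions now often exist by compactness, as in Example 1. The core decides whether they can be approximated with a number of evaluations independent of $N$.

Let $\mathcal M_N(\mu,L)$ be the class of the $\mu$-strongly monotone and $L$-Lipschitz operators on $H_N$ with $\|F(0)\|\le L$, and let $f$ be given by (1). A *deterministic method* knows $C$, $N$, $\mu$ and $L$. It evaluates $F$ at adaptively chosen points and returns a point of $X^N$. Its other computations are unrestricted.

THEOREM 5.

a) *If the core is nonempty, then for all $0<\mu\le L$ the Algorithm reaches $\varphi\le\epsilon$ on $\mathcal M_N(\mu,L)$ with $O(\log(1/\epsilon))$ evaluations, uniformly in $N$.*

b) *If the core is empty, there exist $\mu,L,\epsilon>0$ with the following property. For every $T$ and all sufficiently large $N$, any deterministic method with at most $T$ evaluations returns a point with $\varphi\ge\epsilon$ for some $F\in\mathcal M_N(\mu,L)$.*

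PROOF. a) The proof of Theorem 3 applies unchanged, and $\|F(x^0)\|\le L(1+\max_X|x|)$.

b) Let $F_0$ be the operator of Theorem 4, and let $2\epsilon$ be the infimum of its gap function. Choose $\tau>0$ such that $S=I-\tau F_0$ is $\rho$-Lipschitz with $\rho<1$, and fix $\rho'\in(\rho,1)$.

Let $Z\supseteq X$ be a closed ball centred at $0$, and suppose first that all the queries $x^1,\dots,x^T$ belong to $Z^N$. After increasing $T$, we may suppose that $x^1=0$ and that $x^T$ is the output. Fix $\delta>0$. Below, the constants in $O(\delta)$ are independent of $N$ and of the method.

At step $t$ we construct a vector $\bar y^t\in H_N$ and a measure preserving map $\pi_t:[0,1]\to\{1,\dots,N\}$ such that

$$\|\bar y^j\circ\pi_t-S(x^j\circ\pi_t)\|\le2t\delta\qquad(j\le t).\tag{16}$$

The measure preserving map $\pi_0$ is arbitrary. Given $\pi_{t-1}$ and $x^t$, set

$$Y=(x^1,\dots,x^t,\bar y^1,\dots,\bar y^{t-1}),\qquad V=S(x^t\circ\pi_{t-1}).$$

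Both functions take values in bounded sets independent of $N$. Partition these sets into finitely many cells of diameter at most $\delta/2$, and group the indices $1,\dots,N$ according to the cell that contains the value of $Y$.

For each group $B$, cut $\pi_{t-1}^{-1}(B)$ into $|B|$ pieces of measure $1/N$. This can be done so that $V$ stays in one cell on each piece, apart from a number of pieces bounded independently of $N$. Let $\pi_t$ assign the pieces to the indices in $B$, and let $\bar y^t$ consist of the averages of $V$ on the pieces. Then

$$\|Y\circ\pi_t-Y\circ\pi_{t-1}\|\le\delta,\qquad\|\bar y^t\circ\pi_t-V\|\le\delta$$

if $N$ is large, and (16) follows. In particular,

$$\|\bar y^t-\bar y^j\|\le\rho\|x^t-x^j\|+4T\delta.\tag{17}$$

Set $y^t=\bar y^t$ if this keeps the assignment $x^j\mapsto y^j$ $\rho'$-Lipschitz. Otherwise choose any $y^t$ that does, which is possible by Kirszbraun's theorem [19]. Answer the query with $(x^t-y^t)/\tau$.

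By induction, $\|y^t-\bar y^t\|=O(\delta)$. Indeed, in the second case (17) shows that some $j<t$ satisfies

$$(\rho'-\rho)\|x^t-x^j\|\le4T\delta+\|y^j-\bar y^j\|=O(\delta),$$

so that both $y^t$ and $\bar y^t$ lie within $O(\delta)$ of $y^j$.

Extend the final assignment to a $\rho'$-Lipschitz map $S_N$ on $H_N$. The operator $F_N=(I-S_N)/\tau$ agrees with all the answers. For small $\delta$ it belongs to a class $\mathcal M_N(\mu_0,L_0)$ whose constants are independent of $T$ and $N$. Moreover,

$$\|F_N(x^T)\circ\pi_T-F_0(x^T\circ\pi_T)\|=O(\delta).$$

Since $|\varphi_0(x,u)-\varphi_0(x,u')|\le(|u|+|u'|)|u-u'|$, formula (2) gives $\varphi(x^T)\ge2\epsilon-O(\delta)\ge\epsilon$ for small $\delta$.

To allow arbitrary queries, let $\Pi$ be the projection onto $Z^N$ and consider the normal map [27]

$$F(x)=F_N(\Pi x)+\Lambda(x-\Pi x),\qquad\Lambda=L_0^2/\mu_0.$$

It agrees with $F_N$ on $Z^N$, and each evaluation of $F$ requires one evaluation of $F_N$ in $Z^N$. It is $(L_0+\Lambda)$-Lipschitz. Setting $a=\Pi x-\Pi x'$ and $b=x-x'-a$, we have $\langle a,b\rangle\ge0$, hence

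$$\langle F(x)-F(x'),x-x'\rangle\ge\mu_0\|a\|^2-L_0\|a\|\|b\|+\Lambda\|b\|^2\ge\frac{\mu_0}4\|x-x'\|^2.$$

Thus b) holds with $\mu=\mu_0/4$ and $L=L_0+\Lambda$. □

REMARK 1. Suppose all the assumptions of Theorem 2 hold, including the one on $\operatorname{int}X$. Theorems 2 and 5 then show how far the requirements of [5, Theorem 6] can be relaxed if dimension-free deterministic guarantees are wanted for all strongly monotone Lipschitz operators. The inclusion $C(x)\subseteq X$ can be weakened to $C(x)\subseteq x+T(X,x)$ and no further, while the convexity of $X$ cannot be dropped. Proposition 2 shows that convexity can be dropped in the presence of moving equality constraints.

## 6. Conclusions

For pointwise constraints satisfying the standing assumptions, three properties of the class of strongly monotone Lipschitz problems coincide: existence of solutions, existence of approximate solutions, and deterministic solvability at a linear rate independent of the dimension. All of them are decided by a subset of $\mathbb R^{2n}$, and they may hold even though no monotone variational inequality is contained in the constraints.

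Some questions remain open. First, Theorem 5 b) does not quantify the growth of the number of evaluations with $N$, and it does not cover randomized methods. It would be interesting to know whether every empty core forces exponential growth.

Next, the operator of Theorem 4 is not required to be affine or a gradient. Either restriction may lead to a different criterion, and so may an upper bound on $L/\mu$.

Finally, the Algorithm needs a description of the core or of a subset with the continuation property. Theorem 2 and Proposition 2 provide one in the cases they cover. An effective procedure for general polyhedral or semialgebraic constraints has yet to be found.
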